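\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator{\Var}{Var}
\def\rP{\mathbb{P}}
\def\Law{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}
\def\cO{\mathcal{O}}
\def\by{{\bf y}}
\def\bu{{\bf u}}
\def\sX{\mathsf{X}}
\def\sY{\mathsf{Y}}
\def\sU{\mathsf{U}}
\allowdisplaybreaks

\begin{document}

\title[Static Teams with Singular Observation Laws]{Common Information Approach for Static Teams with Singular Observation Laws and Criteria for the Existence of Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
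We prove the existence of deterministic optimal policies for a class of static teams whose observation law, given the common information, may be singular with respect to the product of its marginals. The cost is only required to be nonnegative, measurable, and inf-compact in the actions. The conditional observation law must have a density with respect to a reference law, which is generated by a Markov chain satisfying finite-horizon domination, forgetting, and separation conditions. This contains Saldi's existence theorem. It also covers nondegenerate correlated Brownian noise and infinite records of uniformly mixing hidden Markov models with dominated, uniformly noisy channels. In three settings we obtain an exact criterion: two agents with independent dominated rounds of observations, any number of agents with such rounds and identical conditionally independent channels, and Gaussian observations with linearly independent private parts. In each of them, an optimal policy exists for every cost if and only if every event that an agent nearly shares with the others is close to a common event.
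\end{abstract}

\maketitle

\section{Introduction}

Team decision theory, which goes back to Marschak \cite{Mar55} and Radner \cite{Rad62}, studies agents who minimize a single expected cost on the basis of different observations; see \cite{SaYu22} for a survey. Even in a static team with two agents and binary actions, the optimal cost need not be attained. Whether it is attained depends on how the observations are correlated.

The common information approach \cite{NaMaTe13} introduces a coordinator, who sees the data available to everybody and prescribes how each agent should use its private data. Saldi \cite{Sal23} developed this approach for static teams on locally compact Polish spaces. His main result, \cite[Theorem 5]{Sal23}, assumes that the private observations come from conditionally independent channels, each continuous in total variation and dominated by a fixed measure. The cost is jointly lower semi-continuous. Either the action spaces are compact, or the cost is coercive and the channel densities satisfy a lower bound. The proof shows that the coordinator's cost is inf-compact in a $w^*$-topology on prescriptions.

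Domination typically fails when agents have infinitely many measurements. If two agents observe the whole trajectory of a Markov chain through noisy channels, or observe a signal in correlated Brownian noises, their joint observation law is in general singular with respect to the product of its marginals. Conditioning on common information does not help, as there may be none. The coordinator's cost can then fail to be $w^*$-lower semi-continuous (Remark~\ref{rem:lsc}).

The objective of this paper is to prove existence for such teams and, for several classes of them, to determine exactly when it holds. Theorem~\ref{thm:main} replaces the dominating product measure by a \emph{reference law}, which needs to be dominated only over finite horizons (Definition~\ref{def:ref}). It contains \cite[Theorem 5]{Sal23}. In the proof, a minimizing sequence is conditioned on the remote part of the observation record. This yields random prescriptions, and we show that their limit law is concentrated on optimal ones.

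We then call the common information \emph{stable} if every event that one agent knows, and that the others can jointly almost determine, is close to an event known to all. For independent dominated rounds of observations, stability implies existence for every cost. The converse holds for two agents, and for any number of agents with identical conditionally independent channels (Theorem~\ref{thm:ind}). For Gaussian observations with linearly independent private parts, existence for every cost is equivalent to stability, and also to closedness of the sum of the private observation spaces (Theorem~\ref{thm:gauss}). This settles all Gaussian information structures with two agents. Theorem~\ref{thm:hmm} treats uniformly mixing hidden Markov models with dominated, uniformly noisy private channels.

In the literature, existence for non-convex teams is usually derived from absolute continuity with respect to a product measure, the condition of Milgrom and Weber \cite{MiWe85} and Balder \cite{Bal88}. This is the route of \cite{GuYuBaLa15,YuSa17,Sal20}. Under that condition, Y\"uksel \cite{Yuk20} needs continuity only in the actions, and \cite{SaYu22,EiHa23} allow semi-continuity. Results for teams and Bayesian games that avoid absolute continuity use convexity \cite{EiHa20}, nested information \cite{YuSa17,JaLeSo26}, or purely atomic beliefs \cite{HeLe17}. The two models described above generally have none of these features.

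Several ideas used below come from other subjects. Common and nearly common events of independent sequences were studied by G\'acs and K\"orner \cite{GaKo73} and Witsenhausen \cite{Wit75}. Our separation of initial and remote observations is related to the regularity lemmas of non-interactive simulation \cite{GhKaSu16,DeMoNe18}, which give finite approximations for i.i.d.\ sources. Stability is an analogue of strong ergodicity, and Lemma~\ref{lem:open} adapts the known link between strong ergodicity and closedness of the group of coboundaries \cite{Sch80}.

\subsection{Notation and Conventions}

State and observation spaces are standard Borel, and $\sigma$-algebras generated by random variables are completed by null sets. We write $\Law(\xi)$ for the law of $\xi$ and $\Law(\xi|\zeta)$ for a regular conditional law. The total variation distance between mutually singular probability measures is $2$. For a $\sigma$-algebra or a list of random variables $\mathcal G$, we put
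\[
V(f|\mathcal G)\triangleq E\bigl(f-E[f|\mathcal G]\bigr)^2 .
\]
For a set $S$ of agents, $y_S=(y_i)_{i\in S}$, and $-i$ is the set of agents other than $i$. A joint law of the agents' observations is \emph{dominated} if it is absolutely continuous with respect to some product of probability measures, one for each agent. It is then absolutely continuous with respect to the product of its own marginals. Finally, $\Lim$ denotes the limit along a fixed free ultrafilter on $\mathbb N$.

\section{Intrinsic Model for Teams with Observation Records}

There are $N\ge2$ agents. The state $x\in\sX$, the common observation $x_0\in\sX_0$, and the private observations $\by=(y_1,\ldots,y_N)\in\sY=\prod_i\sY_i$ have a joint law $\rP$, called the \emph{information structure}. Agent~$i$ chooses an action in a Polish space $\sU_i$, and $\sU=\prod_i\sU_i$. A policy $\gamma=(\gamma_1,\ldots,\gamma_N)$ consists of stochastic kernels $\gamma_i$ from $\sX_0\times\sY_i$ to $\sU_i$, which are used independently. Its cost is
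\[
J(\gamma)\triangleq E[c(x,x_0,\by,\bu)].
\]

\begin{assumption}\label{as:cost}
The function $c:\sX\times\sX_0\times\sY\times\sU\to[0,\infty]$ is Borel, and $\{\bu:c(x,x_0,\by,\bu)\le r\}$ is compact for all $(x,x_0,\by)$ and all $r\in\mathbb R$.
\end{assumption}

For compact action spaces, the second requirement is lower semi-continuity in $\bu$.

\begin{definition}
A policy is \emph{optimal} if it minimizes $J$. The information structure is \emph{solvable} if an optimal policy exists for all Polish action spaces and all costs satisfying Assumption~\ref{as:cost}.
\end{definition}

The next fact is well known.

\begin{lemma}\label{lem:det}
For every policy there is a deterministic policy with no larger cost.
\end{lemma}

\begin{proof}
Write $u_i=\psi_i(x_0,y_i,r_i)$ with Borel maps $\psi_i$ and independent uniform variables $r_i$. By Fubini's theorem, $J(\gamma)$ is the average over $(r_1,\ldots,r_N)$ of the costs of the deterministic policies $(\psi_i(\cdot,\cdot,r_i))_i$.
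\end{proof}

Put $\cI_i=\sigma(x_0,y_i)$. The team problem is unchanged if we replace $(x_0,\by)$ by other variables that give the same $\sigma$-algebras $\cI_i$, and move the old variables into the state. We call this a \emph{recoding}.

We regard each private observation as a record $y_i=(y_i^1,y_i^2,\ldots)$ in $\sY_i=\prod_k\sY_i^k$, and call $\by^k=(y_1^k,\ldots,y_N^k)$ the $k$th \emph{round}. This is no restriction, since all rounds after the first may be constant. Superscripts such as $\le K$ and $\ge l$ select the corresponding rounds.

\begin{definition}\label{def:ref}
A probability measure $Q$ on $\sY$ is a \emph{reference law} if there is a Markov chain $(\omega^k)_{k\ge1}$, not necessarily homogeneous, such that $\by^k$ is a Borel function of $\omega^k$, $\Law(\by)=Q$, and the following hold.
\begin{itemize}
\item[(R1)] \emph{Finite-horizon domination.} For every $K$, $\Law(\by^{\le K})$ is dominated.
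\item[(R2)] \emph{Forgetting.} For every $K$ and every set $S$ of agents, including $S=\emptyset$,
\[
\lim_{m\to\infty}\limsup_{l\to\infty}E\bigl\|\Law(\omega^{\le K}|y_S,\omega^{\ge l})-\Law(\omega^{\le K}|y_S^{\le m})\bigr\|_{TV}=0 .
\]
\item[(R3)] \emph{Separation.} For every $\varepsilon>0$ there is $C<\infty$ with the following property. For all $i$ and $1\le K<l$, with $\cO=\sigma(\omega^{\le K},\omega^{\ge l})$, every $\cO\vee\sigma(y_i)$-measurable $f$ with values in $[0,1]$ satisfies
\[
V(f|\cO)\le\varepsilon+C\,V(f|\cO,y_{-i}).
\]
\end{itemize}
\end{definition}

Condition (R2) is automatic when the $\omega^k$ are independent. Condition (R3) holds with $C=(1-\rho^2)^{-1}$ if the maximal correlation of $y_i$ and $y_{-i}$ given $\cO$ is always at most $\rho<1$.

\begin{assumption}\label{as:ref}
For almost every value of $x_0$, the law $\Law(\by|x_0)$ is absolutely continuous with respect to some reference law. The reference law may depend on $x_0$ in an arbitrary way.
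\end{assumption}

\section{Limits of Prescriptions under a Reference Law}\label{sec:lim}

Throughout this section, $Q$ is a reference law with marginals $\mu_i$, expectations refer to its Markov chain, and the spaces $\sU_i$ are compact metric.

\subsection{The $w^*$-Topology}

Let $\Lambda_i$ be the set of stochastic kernels from $\sY_i$ to $\sU_i$, modulo $\mu_i$-null sets. Its $w^*$-topology is the smallest one that makes the maps
\[
\lambda_i\mapsto\int h(y_i)(u_i)\,\lambda_i(du_i|y_i)\,\mu_i(dy_i),\qquad h\in L_1(\mu_i,C(\sU_i)),
\]
continuous. The space $\Lambda=\prod_i\Lambda_i$ is compact and metrizable \cite[Section 3.1]{Sal23}. For a Borel function $d:\sY\times\sU\to[0,\infty]$, define
\[
I_d(\lambda)\triangleq\int d(\by,\bu)\prod_{i=1}^N\lambda_i(du_i|y_i)\,Q(d\by).
\]

\begin{remark}\label{rem:lsc}
Let $(y_1^k,y_2^k)$ be independent pairs of fair signs with correlation $\rho\in(0,1)$. Their law is a reference law, since maximal correlation tensorizes \cite{Wit75}. Take $u_i\in\{-1,1\}$ and $d=1-u_1u_2$. The prescriptions $u_i=y_i^n$ cost $1-\rho$. They converge in $\Lambda$ to independent fair coin tosses, which cost $1$. Thus the lower semi-continuity in \cite[Theorem 3]{Sal23} does not extend to reference laws. A suitable limit of this sequence is random: both agents play $1$, or both play $-1$, or they toss independent coins, with probabilities $\rho/2$, $\rho/2$, and $1-\rho$.
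\end{remark}

\subsection{Initial and Remote Rounds}

An \emph{array} is a uniformly bounded family $\phi=(\phi^{l,n})_{l,n\ge1}$ of real random variables. Arrays are added and multiplied entrywise. Put
\[
\langle\phi\rangle\triangleq\Lim_l\Lim_nE[\phi^{l,n}],\qquad\|\phi\|\triangleq\langle\phi^2\rangle^{1/2},
\]
and define three kinds of operators on arrays:
\begin{align*}
(P_S\phi)^{l,n}&=E[\phi^{l,n}|y_S,\omega^{\ge l}],\\
(P_S^K\phi)^{l,n}&=E[\phi^{l,n}|y_S^{\le K},\omega^{\ge l}],\\
(R^K\phi)^{l,n}&=E[\phi^{l,n}|\omega^{\le K},\omega^{\ge l}].
\end{align*}
They are orthogonal projections for the semi-inner product $\langle\phi\psi\rangle$, and they obey the tower property. We call $\phi$ \emph{split} if $\|\phi-R^K\phi\|\to0$ as $K\to\infty$. Split arrays form a vector space that is closed under $\|\cdot\|$-limits and contains every array of the form $P_S^K\phi$.

\begin{lemma}\label{lem:forget}
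If $\phi$ is split, then $\|P_S\phi-P_S^m\phi\|\to0$ as $m\to\infty$ for every $S$. In particular, $P_S\phi$ is split.
\end{lemma}

\begin{proof}
As $P_S-P_S^m$ is a contraction, we may assume that $\phi^{l,n}=F^{l,n}(\omega^{\le K},\omega^{\ge l})$ for a fixed $K$, with $|F^{l,n}|\le1$. Then $(P_S\phi)^{l,n}$ is the integral of $F^{l,n}(\cdot,\omega^{\ge l})$ against the first conditional law in (R2). Let $\psi^{l,n}$ be its integral against the second, and let $D_{m,l}\le2$ be the total variation distance between the two laws. The variable $\psi^{l,n}$ is a function of $(y_S^{\le m},\omega^{\ge l})$, and $(P_S^m\phi)^{l,n}$ is the best approximation of $(P_S\phi)^{l,n}$ by such functions. Hence
\[
\|P_S\phi-P_S^m\phi\|^2\le\|P_S\phi-\psi\|^2\le2\limsup_lE[D_{m,l}],
\]
which tends to zero by (R2).
\end{proof}

In the next two lemmas, $f^n$ are $[0,1]$-valued Borel functions of $y_i$, and $f$ is the array $f^{l,n}=f^n$.

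\begin{lemma}\label{lem:sep}
The array $P_{-i}f$ is split.
\end{lemma}

\begin{proof}
Let $g_K^n=E[f^n|y_{-i},\omega^{\ge K}]$, so that $(P_{-i}f)^{l,n}=g_l^n$. For each $n$ this is a reverse martingale in $K$. Therefore $b_K=\Lim_nE(g_K^n)^2$ decreases to a limit $b$, and
\begin{equation}\label{eq:energy}
\Lim_l\Lim_nE(g_K^n-g_l^n)^2=b_K-b.
\end{equation}
We have $\sigma(y_{-i},\omega^{\ge K})=\sigma(y_{-i}^{<K},\omega^{\ge K})$. By the Markov property, the law of $y_i^{<K}$ given this $\sigma$-algebra depends only on $(y_{-i}^{<K},\omega^K)$. Hence $g_K^n$ is a function of $(y_{-i}^{<K},\omega^K,y_i^{\ge K})$.

Let $l>K$ and $\cO=\sigma(\omega^{\le K},\omega^{\ge l})$. We have just seen that $g_K^n$ is $\cO\vee\sigma(y_i)$-measurable, whereas $g_l^n$ is $\cO\vee\sigma(y_{-i})$-measurable. So (R3) gives $V(g_K^n|\cO)\le\varepsilon+CE(g_K^n-g_l^n)^2$, and consequently
\[
V(g_l^n|\cO)\le2\varepsilon+(2C+2)E(g_K^n-g_l^n)^2 .
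\]
By \eqref{eq:energy}, $\|P_{-i}f-R^KP_{-i}f\|^2\le2\varepsilon+(2C+2)(b_K-b)$. Let $K\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The following lemma is the main step. It says that the part of $f$ not captured by the initial and remote rounds is uncorrelated with anything the other agents can do.

\begin{lemma}\label{lem:key}
We have $\|P_{-i}(f-P_i^Kf)\|\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
The numbers $a_K=\|P_i^Kf\|^2$ increase to a limit $a$. Fix $K$, and put $r=f-P_i^Kf$ and $s=P_{-i}r$. By Lemmas~\ref{lem:forget} and \ref{lem:sep}, $s$ is split. Since $P_ir=r$, another application of Lemma~\ref{lem:forget} gives
\begin{align*}
\|s\|^2=\langle rs\rangle=\langle r\,P_is\rangle&=\lim_m\langle r\,P_i^ms\rangle\\
&=\lim_m\langle(P_i^mf-P_i^Kf)\,s\rangle\le\sqrt{a-a_K}\,\|s\|.
\end{align*}
Thus $\|s\|\le\sqrt{a-a_K}$.
\end{proof}

\subsection{Random Limits}

\begin{proposition}\label{prop:lim}
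For every sequence $(\lambda^n)$ in $\Lambda$ there is a probability measure $\pi$ on $\Lambda$ such that
\begin{equation}\label{eq:lim}
\int_\Lambda I_d(\lambda)\,\pi(d\lambda)\le\Lim_nI_d(\lambda^n)
\end{equation}
for every Borel $d:\sY\times\sU\to[0,\infty]$ that is lower semi-continuous in $\bu$. Equality holds if $d$ is bounded and continuous in $\bu$.
\end{proposition}

\begin{proof}
Fix Borel versions of the $\lambda_i^n$ and define the kernels
\[
\kappa_i^{m,l,n}(\,\cdot\,|y_i^{\le m},z)=\int\lambda_i^n(\,\cdot\,|t)\,\Law(y_i|y_i^{\le m},\omega^{\ge l}=z)(dt).
\]
For fixed $z$ they form an element $\kappa^{m,l,n}(z)$ of $\Lambda$, which is Borel in $z$ by Fubini's theorem. In the weakly compact space of probability measures on $\Lambda$, set
\[
\pi=\Lim_m\Lim_l\Lim_n\Law\bigl(\kappa^{m,l,n}(\omega^{\ge l})\bigr).
\]

We first prove equality in \eqref{eq:lim} for test functions $d=\prod_ih_i(y_i^{\le k})g_i(u_i)$, where $h_i$ is Borel, $g_i$ is continuous, and both take values in $[0,1]$. Put
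\[
\varphi_i^\lambda(y_i)=h_i(y_i^{\le k})\int g_i(u)\,\lambda_i(du|y_i),\qquad f_i^n=\varphi_i^{\lambda^n}.
\]
Then $\Lim_nI_d(\lambda^n)=\langle\prod_if_i\rangle$. In the telescoping expansion of $\prod_if_i-\prod_iP_i^Kf_i$, the factor $f_i-P_i^Kf_i$ is multiplied by a $[0,1]$-valued array fixed by $P_{-i}$. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eq:tel}
\Lim_nI_d(\lambda^n)=\lim_{K\to\infty}\Bigl\langle\prod_iP_i^Kf_i\Bigr\rangle .
\end{equation}

By (R1), $\Law(\by^{\le K})$ has a density $p_K$ with respect to the product of its marginals. Define
\[
I^K(\lambda)=E\prod_iE[\varphi_i^\lambda|y_i^{\le K}]=\int p_K(\by^{\le K})\prod_i\varphi_i^\lambda(y_i)\,\mu_i(dy_i).
\]
Approximating $p_K$ in $L_1$ by finite sums of product functions shows that $I^K$ is a uniform limit of continuous functions on $\Lambda$, so it is continuous. By martingale convergence, $I^K\to I_d$ pointwise and boundedly. In view of \eqref{eq:tel}, it remains to show that
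\begin{equation}\label{eq:id}
\int I^Kd\pi=\Bigl\langle\prod_iP_i^Kf_i\Bigr\rangle\qquad(K\ge k).
\end{equation}

Fix $K\le m<l$ and $n$. Let $\nu=\Law(\omega^{\le m},\omega^{\ge l})$ and $\nu'=\Law(\omega^{\le m})\otimes\Law(\omega^{\ge l})$. Let $F_i(y_i^{\le m},z)$ be the function $\varphi_i^\lambda$ for $\lambda=\kappa^{m,l,n}(z)$, so that $F_i(y_i^{\le m},\omega^{\ge l})=(P_i^mf_i)^{l,n}$. Let $G_i$ and $G_i'$ be $[0,1]$-valued versions of the conditional expectation of $F_i$ given $(y_i^{\le K},z)$ under $\nu$ and $\nu'$, respectively. Then
\[
E\prod_i(P_i^Kf_i)^{l,n}=\int\prod_iG_i\,d\nu,\qquad E\,I^K\bigl(\kappa^{m,l,n}(\omega^{\ge l})\bigr)=\int\prod_iG_i'\,d\nu'.
\]
With $t=\operatorname{sign}(G_i-G_i')$, we have
\[
\int|G_i-G_i'|\,d\nu=\int t\,(F_i-G_i')\,d(\nu-\nu')\le\|\nu-\nu'\|_{TV}.
\]
So the two expectations differ by at most $(N+1)\|\nu-\nu'\|_{TV}$. This bound does not depend on $n$, and it vanishes as $l\to\infty$ by (R2) with $S=\emptyset$. Taking limits in $n$, $l$, and $m$, in this order, proves \eqref{eq:id}.

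For test functions, $I_d$ is Borel on $\Lambda$ as a pointwise limit of the $I^K$. By the monotone class theorem it is Borel for every Borel $d\ge0$. The test functions span a dense subspace of $L_1(Q,C(\sU))$, so equality in \eqref{eq:lim} extends to all bounded $d$ that are continuous in $\bu$.

Finally, let $d$ be lower semi-continuous in $\bu$. The functions
\[
d_j(\by,\bu)=\inf_{\bu'\in\sU}\bigl\{\min(d(\by,\bu'),j)+j\operatorname{dist}(\bu,\bu')\bigr\}
\]
are bounded, Lipschitz in $\bu$, and increase to $d$. They are universally measurable in $\by$, and hence Borel after modification on a $Q$-null set of values of $\by$. Thus $\int I_{d_j}d\pi=\Lim_nI_{d_j}(\lambda^n)\le\Lim_nI_d(\lambda^n)$, and monotone convergence completes the proof.
\end{proof}

\section{Centralized Reduction and Existence of Optimal Policies}

After seeing $x_0$, the coordinator faces the \emph{conditional team}, in which $(x,\by)$ has law $\rP(\cdot|x_0)$. The next lemma requires no continuity of the coordinator's cost.

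\begin{lemma}\label{lem:sel}
If almost every conditional team has an optimal policy, then the team has a deterministic optimal policy.
\end{lemma}

\begin{proof}
Fix a countable algebra generating the Borel sets of $\sY_i$ and a countable dense subset of $\sU_i$. Enumerate as $(\psi_{i,j})_j$ the finitely valued maps into this subset whose level sets lie in this algebra. For $a_i\in\mathbb N^{\mathbb N}$, let $\Psi_i(a_i,y_i)=\lim_j\psi_{i,a_i(j)}(y_i)$ if the limit exists, and let it be a fixed action otherwise. The map $\Psi_i$ is Borel. For any probability measure on $\sY_i$, every Borel map from $\sY_i$ to $\sU_i$ agrees almost everywhere with some $\Psi_i(a_i,\cdot)$.

With $a=(a_1,\ldots,a_N)$, the coordinator's cost
\[
M(x_0,a)=\int c\bigl(x,x_0,\by,\Psi_1(a_1,y_1),\ldots,\Psi_N(a_N,y_N)\bigr)\,\rP(dx,d\by|x_0)
\]
is Borel. By Lemma~\ref{lem:det}, $\inf_aM(x_0,a)$ is the optimal cost of the conditional team, and it is attained for almost every $x_0$. By \cite[Proposition 7.50]{BeSh78}, there is a universally measurable selector $a^*(x_0)$ that attains the infimum wherever it is attained. Changing $a^*$ on a null set makes it Borel. The policy $\gamma_i(x_0,y_i)=\Psi_i(a_i^*(x_0),y_i)$ minimizes the conditional cost almost surely, so it is optimal.
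\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cost} and \ref{as:ref}, there exists a deterministic optimal policy.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sel}, it suffices to treat a conditional team with $\rP(d\by|x_0)=p(\by)Q(d\by)$ for a reference law $Q$. We may assume that its optimal cost $v$ is finite.

Embed $\sU_i$ as a Borel subset of a compact metric space $\bar\sU_i$, and extend $c$ by $+\infty$ to the new action profiles. By Assumption~\ref{as:cost}, the extension $\bar c$ is Borel and lower semi-continuous in $\bu$. By Fatou's lemma, the same is true of
\[
d(\by,\bu)=p(\by)\int\bar c(x,x_0,\by,\bu)\,\rP(dx|x_0,\by),
\]
where $0\cdot\infty=0$. The conditional cost of a prescription $\lambda$ is $I_d(\lambda)$.

Apply Proposition~\ref{prop:lim}, with action spaces $\bar\sU_i$, to a minimizing sequence. We get $\int I_d\,d\pi\le v$, so some $\lambda$ has $I_d(\lambda)\le v$. As this cost is finite, $\lambda_i(\sU_i|y_i)=1$ almost surely under $\rP(\cdot|x_0)$. After modification on null sets, $\lambda$ is an optimal policy of the conditional team.
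\end{proof}

\begin{remark}
A product measure is a reference law: take $\omega^1=\by$ and let all later rounds be constant. Hence \cite[Assumption 1]{Sal23} implies Assumption~\ref{as:ref}. For a lower semi-continuous cost, each of the conditions (i) and (ii)(a) of \cite[Theorem 5]{Sal23} implies Assumption~\ref{as:cost}. That theorem is therefore contained in the one-round case of Theorem~\ref{thm:main}. Local compactness, conditional independence, continuity of the channels, and the lower bound on the densities are not needed.
\end{remark}

\section{Necessary and Sufficient Conditions for Existence}

Let $\cI_{-i}=\sigma(x_0,y_{-i})$, and let $\cC=\bigcap_i\cI_i$ be the $\sigma$-algebra of common events. It may be larger than $\sigma(x_0)$.

\begin{definition}
The common information is \emph{stable} if the following holds for every $i$. Whenever $A_n\in\cI_i$, $B_n\in\cI_{-i}$, and $\rP(A_n\triangle B_n)\to0$, there are $D_n\in\cC$ with $\rP(A_n\triangle D_n)\to0$.
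\end{definition}

A sufficient condition is that, for some constant $C$,
\begin{equation}\label{eq:gap}
V(f|\cC)\le C\,V(f|\cI_{-i})\quad\text{for all $i$ and all bounded $\cI_i$-measurable $f$.}
\end{equation}
Indeed, $D=\{\rP(A|\cC)>1/2\}$ then satisfies $\rP(A\triangle D)\le4V(1_A|\cC)\le4C\,\rP(A\triangle B)$.

\subsection{A Necessary Condition}

The next lemma holds for every information structure.

\begin{lemma}\label{lem:open}
Let $\mathbb G$ be $\{-1,1\}$ or the unit circle in $\mathbb C$, and let $2\le m\le N$. Suppose that, with actions in $\mathbb G$, an optimal policy exists for every cost
\begin{equation}\label{eq:xor}
c=|s(x_0,\by)-u_1\cdots u_m|,\qquad s:\sX_0\times\sY\to\mathbb G\ \text{ Borel}.
\end{equation}
Let $f_i^n$ be $\mathbb G$-valued and $\cI_i$-measurable, with $f_1^n\cdots f_m^n\to1$ in probability. Then there are $\mathbb G$-valued $\cI_i$-measurable $e_i^n$ such that $e_1^n\cdots e_m^n=1$ and $f_i^n-e_i^n\to0$ in probability.
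\end{lemma}

\begin{proof}
Under convergence in probability, the classes of $\mathbb G$-valued $\cI_i$-measurable variables form a Polish group $\mathbb G_i$. Let $\mathbb G_*$ be the corresponding group for $\sigma(x_0,\by)$. Multiplication is a continuous homomorphism $\partial:\mathbb G_1\times\cdots\times\mathbb G_m\to\mathbb G_*$. If $s$ lies in the closure of its range, the optimal cost for \eqref{eq:xor} is zero. By hypothesis and Lemma~\ref{lem:det}, $s$ then lies in the range. So the range is closed, and hence Polish.

A continuous surjective homomorphism between Polish groups is open \cite[Theorem 1.2.6]{BeKe96}. Since $\partial f^n\to1$, there are tuples $g^n\to(1,\ldots,1)$ with $\partial g^n=\partial f^n$. Take $e_i^n=f_i^n/g_i^n$.
\end{proof}

For $m=2$ and $\mathbb G=\{-1,1\}$, the variable $e_1^n=e_2^n$ is $\cI_1\cap\cI_2$-measurable. In particular, \emph{every solvable information structure with two agents has stable common information.}

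\subsection{Independent Rounds}

We use the theorem of von Neumann and Halperin \cite{Hal62}: for orthogonal projections $T_1,\ldots,T_N$, the powers $(T_1\cdots T_N)^n$ converge strongly to the projection onto the intersection of their ranges.

\begin{theorem}\label{thm:ind}
Suppose that, given $x_0$, the rounds $\by^1,\by^2,\ldots$ are independent and each has a dominated law.
\begin{itemize}
\item[(i)] If the common information is stable, the information structure is solvable.
\item[(ii)] Suppose in addition that $N=2$, or that $y_1,\ldots,y_N$ are i.i.d.\ given $(x,x_0)$. Then solvability is equivalent to stability. If stability fails, some cost $|s(x_0,\by)-u_1u_2|$ with $s,u_1,u_2\in\{-1,1\}$ has no optimal policy.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We first give all common events to the coordinator. Let $z^k$ be a real random variable generating $\cC_k=\bigcap_i\sigma(x_0,y_i^k)$, and put $\bar x_0=(x_0,z^1,z^2,\ldots)$. For $h=\prod_{k\le K}h_k(x_0,\by^k)$ with bounded factors, conditional independence gives $E[h|\cI_i]=\prod_kE[h_k|x_0,y_i^k]$, which has the same form as $h$. Iterating these projections, we obtain $E[h|\cC]=\prod_kE[h_k|\cC_k]$. Such $h$ span a dense subspace of $L_2(\sigma(x_0,\by))$, so $\cC=\sigma(\bar x_0)$. We recode $x_0$ as $\bar x_0$.

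Let $Q_b=\Law(\by|\bar x_0=b)$. For almost every $b$, the rounds are independent under $Q_b$, with laws $\Law(\by^k|x_0,z^k)$. These laws are dominated. To see this, write $z^k=\zeta_1(x_0,y_1^k)=\zeta_2(x_0,y_2^k)$. Given $x_0$, the law of $(\zeta_1,\zeta_2)$ is carried by the diagonal and is absolutely continuous with respect to the product of its marginals, so it is purely atomic. Conditioning on $z^k$ is thus conditioning on an event of positive probability, which preserves domination. Hence $Q_b$ satisfies (R1) and (R2) with $\omega^k=\by^k$.

For (R3), fix $i$ and let $\eta_b(\delta)$ be the supremum of $\min\{Q_b(A),1-Q_b(A)\}$ over Borel events $A$ depending on $y_i$ and $B$ depending on $y_{-i}$ with $Q_b(A\triangle B)<\delta$. The supremum is unchanged if $A$ and $B$ range over fixed countable generating algebras, so it is Borel in $b$.

We claim that $\eta_b(0+)=0$ for almost every $b$. Otherwise $\eta_b(0+)>\varepsilon>0$ on a Borel set $F$ with $\rP(\bar x_0\in F)>0$. Given $\delta$, choose for each $b\in F$ the first pair $(A_b,B_b)$ from the countable algebras with $Q_b(A_b\triangle B_b)<\delta$ and $\varepsilon<Q_b(A_b)<1-\varepsilon$. The events
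\[
A=\{\bar x_0\in F,\ \by\in A_{\bar x_0}\}\in\cI_i,\qquad B=\{\bar x_0\in F,\ \by\in B_{\bar x_0}\}\in\cI_{-i}
\]
satisfy $\rP(A\triangle B)\le\delta$, while $\rP(A\triangle D)\ge\varepsilon\,\rP(\bar x_0\in F)$ for all $D\in\sigma(\bar x_0)=\cC$. This contradicts stability.

Fix $b$ with $\eta_b(0+)=0$ and work under $Q_b$. Let $f$ be a $[0,1]$-valued function of $y_i$, and let $g=E[f|y_{-i}]$. Since
\[
\int_0^1Q_b(\{f>t\}\triangle\{g>t\})\,dt=E|f-g|,
\]
Jensen's and Markov's inequalities give
\[
\Var f\le\int_0^1\Var(1_{\{f>t\}})\,dt\le\eta_b(\delta)+\frac{E|f-g|}{\delta}\le\eta_b(\delta)+\delta+\frac{V(f|y_{-i})}{\delta^3}.
\]
Now let $f$ be as in (R3). Apply this inequality to the sections of $f$ obtained by fixing $(\by^{\le K},\by^{\ge l})$, and integrate. By independence of the rounds, this gives (R3). So almost every $Q_b$ is a reference law, and Theorem~\ref{thm:main} applies.

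(ii) Suppose that all the stated binary costs have optimal policies. We must prove stability. For $N=2$, it follows from Lemma~\ref{lem:open}. In the other case, we may take $i=1$ by symmetry. For an event $A=\{(x_0,y_1)\in F\}$ and $j\ne1$, put $A^{(j)}=\{(x_0,y_j)\in F\}$. For all $B\in\cI_{-1}$,
\begin{equation}\label{eq:copy}
\rP(A\triangle A^{(j)})=2V(1_A|x,x_0)=2V(1_A|x,x_0,y_{-1})\le2\rP(A\triangle B).
\end{equation}
If $\rP(A_n\triangle B_n)\to0$, then $\rP(A_n\triangle A_n^{(2)})\to0$. Lemma~\ref{lem:open} gives $D_n\in\cI_1\cap\cI_2$ with $\rP(A_n\triangle D_n)\to0$. Taking $A=B=D_n$ in \eqref{eq:copy} shows that $D_n\in\cI_j$ for all $j$.
\end{proof}

\begin{example}
Two agents with i.i.d.\ rounds on finite alphabets and constant $x_0$ always form a solvable structure. Indeed, on functions of $y_1^1$, the operator $f\mapsto E[E[f|y_2^1]|y_1^1]$ is symmetric and positive semi-definite. Its fixed points are the common functions, and its other eigenvalues are at most some $\rho<1$. Expanding in products of its eigenfunctions gives \eqref{eq:gap} for $i=1$ with $C=(1-\rho)^{-1}$. The case $i=2$ is symmetric.
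\end{example}

\begin{example}\label{ex:bsc}
Let $x=(x^k)$ be independent fair signs, and let $x_0$ be constant. Each of $N\ge2$ agents sees every $x^k$, flipped independently with probability $\varepsilon_k\in(0,1/2]$. This structure is solvable if and only if $\inf_k\varepsilon_k>0$. Indeed, for the Fourier--Walsh expansion $f=\sum_T\hat f(T)\prod_{k\in T}y_i^k$,
\[
V(f|y_{-i})\ge V(f|x)=\sum_T\Bigl(1-\prod_{k\in T}(1-2\varepsilon_k)^2\Bigr)\hat f(T)^2 .
\]
Thus $\cC$ is trivial, and \eqref{eq:gap} holds if $\inf_k\varepsilon_k>0$. Otherwise the events $\{y_1^k=1\}$ and $\{y_2^k=1\}$ violate stability along a subsequence.
\end{example}

\subsection{Gaussian Observations}

Let $x_0,y_1,\ldots,y_N$ be countable families of centered, jointly Gaussian variables. The state need not be Gaussian. Let $G_i$ be the closed linear span of $(x_0,y_i)$ in $L_2(\rP)$, and define the common and private parts
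\[
H_0=\bigcap_{i=1}^NG_i,\qquad H_i=G_i\ominus H_0 .
\]
The private parts are \emph{linearly independent} if $h_1+\cdots+h_N=0$ with $h_i\in H_i$ forces all $h_i=0$. This always holds when $N=2$.

We use two standard facts about closed subspaces $F,F'$ of a Gaussian space.
\begin{itemize}
\item[(G1)] $\sigma(F)\cap\sigma(F')=\sigma(F\cap F')$. Indeed, conditioning $\exp(h-Eh^2/2)$ on $\sigma(F)$ replaces $h$ by its projection onto $F$. These exponentials span a dense subspace, and the claim follows by alternating projections.
\item[(G2)] If $E(h-h')^2\ge\beta Eh^2$ for all $h\in F$ and $h'\in F'$, then $V(f|\sigma(F'))\ge\beta\Var f$ for all $f\in L_2(\sigma(F))$. This is the equality of maximal and linear correlation for Gaussian spaces \cite{KoRo60}.
\end{itemize}

\begin{theorem}\label{thm:gauss}
For Gaussian observations with linearly independent private parts, the following are equivalent:
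\begin{itemize}
\item[(a)] the information structure is solvable;
\item[(b)] $H_1+\cdots+H_N$ is closed;
\item[(c)] the common information is stable.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (b) fails. Let $m$ be the least index for which $H_1+\cdots+H_m$ is not closed. Then $F=H_1+\cdots+H_{m-1}$ is closed and $F\cap H_m=\{0\}$. By (G1),
\begin{equation}\label{eq:meet}
\cC\subset\cI_m\cap(\cI_1\vee\cdots\vee\cI_{m-1})=\sigma(H_0).
\end{equation}
As $F+H_m$ is not closed, there are $h_i^n\in H_i$ with $E(h_m^n)^2=1$ and $h_1^n+\cdots+h_m^n\to0$. The events $\{h_m^n>0\}$ and $\{h_1^n+\cdots+h_{m-1}^n<0\}$ differ with vanishing probability. The first has probability $1/2$ and is independent of $\sigma(H_0)$, so (c) fails.

If (a) held, we could apply Lemma~\ref{lem:open} to $f_i^n=\exp(\sqrt{-1}\,h_i^n)$. By \eqref{eq:meet}, the resulting $e_m^n$ would be $\sigma(H_0)$-measurable, and hence independent of $f_m^n$. Then $E|f_m^n-e_m^n|^2\ge E|f_m^n-Ef_m^n|^2=1-e^{-1}$, a contradiction. So (a) fails too.

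Now suppose that (b) holds. By the open mapping theorem there is $\alpha>0$ with
\begin{equation}\label{eq:riesz}
\alpha\sum_iEh_i^2\le E\Bigl(\sum_ih_i\Bigr)^2\le N\sum_iEh_i^2\qquad(h_i\in H_i).
\end{equation}
The space $H_0$ is independent of the private parts. Fixing its values and applying (G2) with $\beta=\alpha/N$ gives \eqref{eq:gap}, and hence (c).

To prove (a), we choose coordinates in which the observations form a Markov chain. On the Hilbert direct sum of $H_1,\ldots,H_N$, let $\Sigma$ be the self-adjoint operator with quadratic form $E(\sum_ih_i)^2$. By \eqref{eq:riesz}, it has a bounded inverse $\Theta$. We apply the standard block tridiagonalization to $\Theta$, keeping the agents separate. Put $F_i^0=\{0\}$ and $F^k=\bigoplus_iF_i^k$. Let $F_i^{k+1}$ be spanned by $F_i^k$, the $i$th components of $\Theta F^k$, and the $(k+1)$st term of a dense sequence in $H_i$. These spaces are finite-dimensional, and $\Theta F^k\subset F^{k+1}$.

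Recode $x_0$ as an orthonormal basis of $H_0$, and let $y_i^k$ be an orthonormal basis, possibly empty, of $F_i^k\ominus F_i^{k-1}$. Then $\by$ is independent of $x_0$. We show that its law is a reference law with $\omega^k=\by^k$.

List all coordinates of $\by$ as $(\xi_a)$. Their covariance matrix is $\Sigma$, and $\Theta_{ab}=0$ if the rounds of $a$ and $b$ differ by more than one. For a finite index set $B$, the vector $\Theta_{BB}\xi_B+\Theta_{BB^c}\xi_{B^c}$ is uncorrelated with $\xi_{B^c}$, and hence independent of it. Also, $\Theta_{BB}$ is invertible. Taking for $B$ the first $k$ rounds, we see that $\Law(\by^{\le k}|\by^{>k})$ depends only on $\by^{k+1}$. This is the Markov property.

By \eqref{eq:riesz}, for finite $B$ and any $B'$ disjoint from $B$,
\begin{equation}\label{eq:cov}
\alpha|t|^2\le\Var(t\cdot\xi_B|\xi_{B'})\le N|t|^2\qquad(t\in\mathbb R^B).
\end{equation}
The case $B'=\emptyset$ gives (R1). Next let $B$ consist of the rounds strictly between $K$ and $l$, and let $B'=B^c$. By \eqref{eq:cov}, (G2) applies conditionally on $\cO$ with $\beta=\alpha/N$. This gives (R3) with $C=N/\alpha$.

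For (R2), let $B$ index the coordinates in the first $K$ rounds that belong to agents outside $S$. For $l,m>K$, both laws in (R2) fix the other coordinates of $\omega^{\le K}$ at their true values, and both are Gaussian in $\xi_B$. Let $H_S=\sum_{i\in S}H_i$. The spans of $y_S^{\le m}$ increase to a dense subspace of $H_S$. By \eqref{eq:riesz}, expansions in the $\xi_a$ are unique and square summable, so the closed spans of $(y_S,\by^{\ge l})$ decrease to $H_S$. Hence both conditional means converge in $L_2$ to $E[\xi_B|y_S]$. Both covariance matrices converge to that of $\xi_B$ given $y_S$, which is nonsingular by \eqref{eq:cov}. The total variation distance therefore tends to zero in probability, which proves (R2). Theorem~\ref{thm:main} now gives (a).
\end{proof}

\begin{example}
Let Agent~$i$ observe the path
\[
y_i(t)=\int_0^tb_i(s,x)\,ds+w_i(t),\qquad0\le t\le1.
\]
Here $b_i$ is Borel, $b_i(\cdot,x)\in L_2[0,1]$, and $w$ is an $N$-dimensional Brownian motion with nonsingular covariance matrix, independent of $(x,x_0)$. Take as rounds the integrals of the Haar functions against the paths. Under $\Law(w)$ these are i.i.d.\ nondegenerate Gaussian vectors, so $\Law(w)$ is a reference law by (G2). By the Cameron--Martin theorem, $\Law(\by|x_0)\ll\Law(w)$. Theorem~\ref{thm:main} shows that the structure is solvable, whatever the law of $(x,x_0)$. Unless the covariance matrix is diagonal, quadratic covariation shows that $\Law(\by|x_0)$ is singular with respect to the product of its marginals.
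\end{example}

\begin{remark}\label{rem:sharp}
None of (R1)--(R3) can be deleted from the hypotheses of Theorem~\ref{thm:main}. Example~\ref{ex:bsc} with $\varepsilon_k\to0$ satisfies (R1) and (R2) and is not solvable.

Next, take one round and two agents. Let $y_1$ be uniform on $\mathbb R/\mathbb Z$, and let $y_2$ equal $y_1$ or $y_1+\theta$ according to an independent fair coin, with $\theta$ irrational. Conditions (R2) and (R3) are trivial. By ergodicity of the rotation, $\cC$ is trivial. The events $\{\cos2\pi ny_i>0\}$ violate stability as $n\theta\to0$ modulo $1$. By Lemma~\ref{lem:open}, this structure is not solvable.

Finally, let $x$ be a fair sign. Given $x$, let $(y_1^k,y_2^k)$ be independent pairs of fair signs with correlations $x\rho_k$, where $0<\rho_k<1/2$ and $\rho_k\to1/2$. With $\omega^k=(x,\by^k)$, conditions (R1) and (R3) hold. For $c=1-xu_1u_2$ and deterministic sign-valued policies,
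\[
J(\gamma)=1-\sum_{|T|\text{ odd}}\hat\gamma_1(T)\hat\gamma_2(T)\prod_{k\in T}\rho_k>\tfrac12 .
\]
The policies $u_i=y_i^k$ cost $1-\rho_k\to1/2$, so no policy is optimal. Here the maximal correlation of $y_1$ and $y_2$ is at most $1/4$, so the common information is stable. Thus stability alone does not imply solvability for arbitrary information structures.
\end{remark}

\section{A Particular Case: Hidden Markov Observations}

We now use the channel model of \cite{Sal23} in each of infinitely many dependent rounds. Let $x=(x^k)_{k\ge1}$ be a Markov chain with transition kernels $p_k(a,b)\nu_k(db)$, where the $\nu_k$ are probability measures. Given $x$, let all the variables $x_0^k,y_1^k,\ldots,y_N^k$, $k\ge1$, be independent, with laws $W_0^k(\cdot|x^k),\ldots,W_N^k(\cdot|x^k)$. The common observation is $x_0=(x_0^k)_k$, and its channels $W_0^k$ are arbitrary.

\begin{theorem}\label{thm:hmm}
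Suppose that there are $\alpha\in(0,1)$ and probability measures $\mu_i^k$ such that, for all $k$, all states $a,b$, and $i=1,\ldots,N$,
\[
\alpha\le p_k\le\alpha^{-1},\qquad W_i^k(\cdot|a)\ll\mu_i^k,\qquad\|W_i^k(\cdot|a)-W_i^k(\cdot|b)\|_{TV}\le2(1-\alpha).
\]
Then the information structure is solvable.
\end{theorem}

\begin{proof}
Given $x_0$, the state is again a Markov chain. By Bayes' formula, its transition kernels are proportional to $p_k(a,b)\tilde\nu_k(db)$, with probability measures $\tilde\nu_k$ that depend only on $x_0^{>k}$. The normalized densities lie in $[\alpha^2,\alpha^{-2}]$. Replacing $\alpha$ by $\alpha^2$, it therefore suffices to show that $\Law(\by)$ is a reference law when $x_0$ is constant. Take $\omega^k=(x^k,\by^k)$. Condition (R1) is clear.

Condition (R2) follows from the usual forgetting estimate \cite{CaMoRy05}. Given $y_S^{\le m}$, the sequence $x^m,x^{m-1},\ldots$ is a Markov chain. Its kernels are proportional to $p_k(a,b)\Law(x^k|y_S^{\le k})(da)$, so they dominate $\alpha^2\Law(x^k|y_S^{\le k})$. Hence, for $m>K$, the laws $\Law(\omega^{\le K}|y_S^{\le m},x^m=b)$ for different $b$ are within $2(1-\alpha^2)^{m-K}$ of each other. For $l>m$, both laws in (R2) are mixtures of these.

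For (R3), fix $i$. A \emph{bridge} is the law of the states on a finite interval $B\subset\{2,3,\ldots\}$ given the two adjacent states. Let $C_L$ be the least constant such that
\begin{equation}\label{eq:bridge}
\Var g\le C_L\,E(f-g)^2,\qquad g=E[f|x^B],
\end{equation}
for all bridges with $|B|\le L$ and all bounded functions $f$ of $y_i^B$. Given $\cO$, the states between rounds $K$ and $l$ form a bridge. If $C_*=\sup_LC_L$ is finite, then for $f$ as in (R3),
\[
V(f|\cO)\le(1+C_*)V(f|\cO,x)=(1+C_*)V(f|\cO,x,y_{-i})\le(1+C_*)V(f|\cO,y_{-i}).
\]
It remains to prove that $C_*<\infty$.

For any two paths $a,a'$ on $B$, the corresponding laws of $y_i^B$ have a common minorant of mass at least $\alpha^{|B|}$. Integrating $(g(a)-g(a'))^2\le2(f-g(a))^2+2(f-g(a'))^2$ against it, and averaging over independent $a,a'$, gives $C_L\le2\alpha^{-L}$.

To improve this bound, fix a bridge with $|B|\le L$ and write $x$ for its path. By Bayes' formula, each of its transition kernels dominates $\alpha^2$ times a probability measure that does not depend on the starting point. For $k\in B$, construct a second copy $x'$ as follows. It agrees with $x$ before $k$, and it is conditionally independent of $x$ at $k$. Afterwards, at each step the two copies merge through the common minorant with probability $\alpha^2$. They agree from $k+\tau$ on, where $\tau$ is independent of $x^{\le k}$ and equals $t\ge1$ with probability $\theta_t^2\triangleq\alpha^2(1-\alpha^2)^{t-1}$. Take $\theta_t>0$ and put $\theta=\sum_t\theta_t$.

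Let $I(k,t)=B\cap[k,k+t)$ and $\Delta_{k,t}=g-E[g|x^{B\setminus I(k,t)}]$. On $\{\tau=t\}$ we have $g(x)-g(x')=\Delta_{k,t}(x)-\Delta_{k,t}(x')$. The martingale differences of $g$ are $E[g(x)-g(x')|x^{\le k}]$. By the conditional Cauchy--Schwarz inequality, their $L_2$-norms are at most $2\sum_t\theta_t\|\Delta_{k,t}\|_2$. Therefore
\begin{equation}\label{eq:mart}
\Var g\le4\theta\sum_{t\ge1}\theta_t\sum_{k\in B}E\Delta_{k,t}^2 .
\end{equation}

For $I=I(k,t)$, the variable $f_I=E[f|x,y_i^I]$ is a function of $(x^{B\setminus I},y_i^I)$. Given $x^{B\setminus I}$, the path $x^I$ is a bridge, so \eqref{eq:bridge} gives $E\Delta_{k,t}^2\le C_{\min(t,L)}E(f_I-g)^2$. For disjoint intervals $I$, the variables $f_I-g$ are projections of $f-g$ onto mutually orthogonal subspaces. Grouping $k$ by its residue modulo $t$, we get $\sum_kE(f_{I(k,t)}-g)^2\le tE(f-g)^2$. With \eqref{eq:mart}, this yields
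\[
C_L\le4\theta\sum_{t\ge1}t\,\theta_t\,C_{\min(t,L)}.
\]
Choose $t_0$ with $4\theta\sum_{t>t_0}t\theta_t\le1/2$. Since $C_L$ is finite and nondecreasing in $L$, we conclude that $C_L\le16\theta\sum_{t\le t_0}t\theta_t\alpha^{-t}$ for every $L$. Thus (R3) holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}

We have extended the existence theorem of the common information approach from dominated observation laws to laws with a density relative to a reference law. The $w^*$-topology remains useful there, although the cost need not be lower semi-continuous, provided that limits are taken in the law of random prescriptions. In the settings of Theorem~\ref{thm:ind}(ii) and Theorem~\ref{thm:gauss}, existence for every cost is equivalent to stability of the common information. We have not characterized all solvable information structures. In particular, our criteria do not decide the case of independent rounds with three or more dissimilar agents when stability fails, or Gaussian structures with exact linear relations among the private parts.

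\end{document}
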